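\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=35mm]{geometry}
\usepackage{hyperref}

\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}

\title{Turing Computation with\\ a Single Recurrent Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We simplify the proof by Carmantini, beim Graben, Desroches and
Rodrigues~\cite{cgdr15} that every Turing Machine is simulated in real
time by a small first-order Recurrent Artificial Neural Network. If the
state and the scanned symbol are written in front of \emph{both} halves
of the tape, a machine step becomes a sum of two piecewise affine
functions of one variable. One layer of Heaviside and ramp units
computes any such sum, so the network needs no mechanism for selecting
a branch. A machine with $n_q$ states and $n_s$ symbols takes at most
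$n_qn_s(n_s+2)$ units and one synchronous update per step, and the
weights are read directly from its table.
\end{abstract}

\section{Introduction}

This paper gives a short proof of the main result of Carmantini et
al.~\cite{cgdr15} (see also~\cite{cgdr17}). That result says that a
Turing Machine with $n_q$ states and $n_s$ symbols is simulated in real
time by a first-order Recurrent Artificial Neural Network (R-ANN) with
\begin{equation}
  2n_qn_s^2+n_qn_s+n_s+3
  \label{eq:old}
\end{equation}
Heaviside and ramp units. Two units hold the configuration, a sweep
through three layers performs one machine step, and halting
configurations are fixed points.

The proof in~\cite{cgdr15} passes through a Generalized Shift and a
Nonlinear Dynamical Automaton (NDA). Its network first identifies the
rule that applies, and then inhibits the tape updates of all other
rules. Identification followed by gating is also the scheme of the
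original proof by Siegelmann and Sontag~\cite{ss91,ss95}, who need a
further construction to compress it into one update (both versions are
described in~\cite{bates}). The compact network of Chung and
Siegelmann~\cite{cs21} follows it too, with six groups of neurons and
three updates per step. The recent construction of Bournez, Cohen and
Wurm~\cite{bcw25,bcw26} has width three, but its depth grows with the
machine.

Here we change the encoding so that no gating is needed. This has two
advantages. First, the proof reduces to a three-row table and a
telescoping sum. Second, the conclusion is stronger: the network is
smaller than~\eqref{eq:old} for every machine, and a step takes one
update rather than a sweep.

Most ingredients are classical. Coding the two halves of a tape as a
point of the plane goes back to Moore~\cite{moore}; see also Koiran,
Cosnard and Garzon~\cite{kcg}. Leaving a gap among the digits is a device
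of Siegelmann and Sontag, and prefixing the state to \emph{one} half of
the tape is done in~\cite{cgdr15,bcw25}. The Lemma below is the
truncated power expansion of a spline~\cite{deboor}. What we add, and
have not seen elsewhere, is to repeat the state and the scanned symbol in
both coordinates in order to separate the variables.

\section{Methods}

The construction has two stages. In this section we write a machine step
as a sum of two functions of one variable. In the next we turn that sum
into a network. No outside result is used.

\subsection{Turing Machines}

Put $n=n_s$ and $m=n_qn_s$. Name the tape symbols $0,1,\dots,n-1$ and the
states $0,n,\dots,(n_q-1)n$. A state $q$ and a scanned symbol $a$ are
then determined by the integer
\[
  i=q+a\in\{0,\dots,m-1\},
\]
which we call an \emph{entry} of the machine table $\delta$. An entry is
\emph{halting} if $q$ is a halting state or $\delta(q,a)$ is undefined.
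Otherwise $\delta(q,a)=(p,b,\mathcal L)$ or $(p,b,\mathcal R)$ gives the
new state, the symbol written and the move.

A configuration is $s=(q,a,l,r)$, where $l=l_1l_2\dots$ and
$r=r_1r_2\dots$ are the arbitrary infinite sequences of symbols to the
left and to the right of the scanned cell, nearest first. Its successor
is
\begin{equation}
  \hat\delta(s)=
  \begin{cases}
    (p,\ r_1,\ b\,l,\ r_2r_3\dots) & \text{for an entry } (p,b,\mathcal R),\\
    (p,\ l_1,\ l_2l_3\dots,\ b\,r) & \text{for an entry } (p,b,\mathcal L),\\
    s & \text{for a halting entry.}
  \end{cases}
  \label{eq:step}
\end{equation}

\subsection{G\"odel codes}

We write $H$ for the Heaviside function, equal to $1$ on $[0,\infty)$ and
to $0$ elsewhere, and $R(t)=\max(t,0)$ for the ramp. Let $g=n+1$, and
code a sequence of symbols $w$ by $\psi(w)=\sum_{k\ge1}w_kg^{-k}$. Then
\begin{equation}
  0\le\psi(w)\le 1-\tfrac1n,
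  \qquad
  g\,\psi(w)=w_1+\psi(w_2w_3\dots).
  \label{eq:code}
\end{equation}
Thus $w_1$ is the integer part of $g\psi(w)$. It follows that $\psi$ is
injective and that
\[
  w_1=d(\psi(w)),\qquad\text{where}\quad
  d(t)=\sum_{k=1}^{n-1}H(t-k/g).
\]
The code of a configuration $s=(q,a,l,r)$ is
\[
  \Psi(s)=(u,v)=(i+x,\ i+y),
  \qquad i=q+a,\quad x=\psi(l),\quad y=\psi(r).
\]
The map $\Psi$ is injective, and \emph{each coordinate alone determines
the entry $i$}, as its integer part.

\subsection{The encoded step}

Define $f_1,f_2:[0,m)\to\mathbb R^2$ by the following table, for each
entry $i$ and all $x,y\in[0,1)$:
\begin{equation}
  \renewcommand{\arraystretch}{1.4}
  \begin{array}{c|c|c}
    \text{entry } i & f_1(i+x) & f_2(i+y)\\ \hline
    (p,b,\mathcal R) & \bigl(p+\frac{b+x}{g},\ 0\bigr) & \bigl(d(y),\ p+gy\bigr)\\
    (p,b,\mathcal L) & \bigl(p+gx,\ d(x)\bigr) & \bigl(0,\ p+\frac{b+y}{g}\bigr)\\
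    \text{halting} & (i+x,\ 0) & (0,\ i+y)
  \end{array}
  \label{eq:table}
\end{equation}
Then, for every configuration $s$ with code $(u,v)$,
\begin{equation}
  \Psi(\hat\delta(s))=f_1(u)+f_2(v).
  \label{eq:sum}
\end{equation}
Indeed, for a move to the right, \eqref{eq:step} and~\eqref{eq:code} give
\[
  \Psi(\hat\delta(s))
  =\bigl(p+r_1+\psi(b\,l),\ p+r_1+\psi(r_2r_3\dots)\bigr)
  =\bigl(p+d(y)+\tfrac{b+x}{g},\ p+gy\bigr),
\]
which is the sum of the first row. A move to the left is the mirror
image, and the last row sums to $(u,v)$.

\section{Turing Machines to R-ANNs}

In a first-order R-ANN each unit applies $H$ or $R$ to a weighted sum of
the activations. Constant terms come from a bias unit of activation $1$,
which we count. The network is \emph{synchronous} if all units are
updated at once, and \emph{layered} if groups of units are updated in
turn, as in~\cite{cgdr15}.

\subsection{Network architecture and neural dynamics}

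\subsubsection{Functions of one variable}

\begin{lemma}
Cut an interval into finitely many subintervals, each containing its
left endpoint, and call these endpoints $\xi_0<\xi_1<\cdots$. If a scalar
or vector function $f$ is affine on each subinterval, then
\[
  f(t)=\sum_k\bigl(\alpha_k\,H(t-\xi_k)+\beta_k\,R(t-\xi_k)\bigr),
\]
where $\alpha_k$ and $\beta_k$ are the jumps at $\xi_k$ of $f$ and of its
slope, taking $f=0$ to the left of $\xi_0$.
\end{lemma}

\begin{proof}
Let $A_k$ be the affine function giving $f$ on the $k$-th subinterval,
and let $A_{-1}=0$. The $k$-th summand equals $A_k(t)-A_{k-1}(t)$ for
$t\ge\xi_k$ and vanishes for $t<\xi_k$, so the sum telescopes.
\end{proof}

\subsubsection{The recurrent layer}

Apply the Lemma to $f_1(u)$ and $f_2(v)$. By~\eqref{eq:table}, their
slopes jump only at integers, and their values jump only at integers and
at the steps of $d$. Moreover $H(u-i)=H(v-i)$ on codes, since $u$ and $v$
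have the same integer part. So each entry $i$ contributes only the
functions
\begin{equation}
  R(u-i),\qquad R(v-i),\qquad H(u-i),\qquad
  H(c_i-i-k/g)\quad(1\le k\le n-1),
  \label{eq:units}
\end{equation}
where $c_i$ stands for $u$ if the entry moves left and for $v$ if it
moves right. The last family is absent for a halting entry.

Collect these $N\le m(n+2)$ functions in a vector $h(u,v)$, and their
coefficients in a rational $2\times N$ matrix $W$. Equation~\eqref{eq:sum}
becomes
\begin{equation}
  \Psi(\hat\delta(s))=W\,h(\Psi(s)).
  \label{eq:W}
\end{equation}

\subsubsection{Machine-simulating first-order R-ANN}

\begin{theorem}
For every Turing Machine with $n_q$ states and $n_s$ symbols there are a
synchronous first-order R-ANN, with rational weights and
$N\le n_qn_s(n_s+2)$ units, and an injective map $\rho$ from
configurations to network states, such that the network update $\zeta$
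satisfies
\[
  \zeta\circ\rho=\rho\circ\hat\delta .
\]
Two units hold the code $\Psi(s)$, and halting configurations are fixed
points. There is also a two-layer version with $N+2$ units, started from
$\Psi(s)$ alone, which performs one machine step per sweep.
\end{theorem}

\begin{proof}
Put $\zeta(z)=h(Wz)$ and $\rho=h\circ\Psi$. Each component of $\zeta$ is
$H$ or $R$ of an affine function of $z$, and~\eqref{eq:W} gives
\[
  \zeta(\rho(s))=h\bigl(W\,h(\Psi(s))\bigr)
  =h\bigl(\Psi(\hat\delta(s))\bigr)=\rho(\hat\delta(s)).
\]
On codes, the first three units of the entry $i=0$ are $R(u)=u$, $R(v)=v$
and $H(u)=1$. So they hold $\Psi(s)$, which makes $\rho$ injective, and
they supply the bias. A halting configuration is fixed by $\hat\delta$,
so its image is fixed by $\zeta$.

For the layered version, add two ramp units $c$, start from $c=\Psi(s)$,
and alternate $z\leftarrow h(c)$ with $c\leftarrow R(Wz)$. Codes are
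nonnegative, so by~\eqref{eq:W} a sweep replaces $\Psi(s)$ by
$\Psi(\hat\delta(s))$.
\end{proof}

This proves the result of~\cite{cgdr15}, since \eqref{eq:old} exceeds
$N+2$ by at least $m(n-1)+n+1$. If the code is wanted in the unit square,
divide it by $m$ and rescale the weights.

As with any code centred on the head, that of~\cite{cgdr15} included, a
machine that walks over an empty tape without changing state also gives a
fixed point. The two situations are told apart by the linear read-out
$\sum_{i\text{ halting}}\bigl(H(u-i)-H(u-i-1)\bigr)$, which is $1$ on
halting configurations and $0$ on all others.

As an example, take one state and the symbols $0,1$, with
$\delta(0,1)=(0,1,\mathcal R)$ and $\delta(0,0)$ undefined. This machine
runs to the end of a block of ones. Equation~\eqref{eq:W} reads
\begin{align*}
  u'&=R(u)-\tfrac23R(u-1)-\tfrac23H(u-1)+H(v-\tfrac43),\\
  v'&=R(v)+2R(v-1)-H(u-1).
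\end{align*}
On the input $11$ the orbit is
$(1,\frac43)\mapsto(\frac43,1)\mapsto(\frac49,0)$. The last point is
fixed, and $\frac49=\frac13+\frac19$ codes the two ones now lying to the
left of the head.

\subsection{NDAs to R-ANNs}

On the way to its main result, \cite{cgdr15} maps an arbitrary NDA to a
three-layer R-ANN. The Theorem does not need this step, but the Lemma
recovers it as well.

Let $m,n\ge1$ now be arbitrary. Partition $[0,1]$ into intervals
$I_1,\dots,I_m$, and also into intervals $J_1,\dots,J_n$, containing
their left endpoints $\xi_i$ and $\eta_j$, with $\xi_1=\eta_1=0$. An NDA
is a map $\Phi=(\Phi_x,\Phi_y)$ of $[0,1]^2$ into itself such that, on
each cell $I_i\times J_j$, $\Phi_x$ is an affine function of $x$ and
$\Phi_y$ is an affine function of $y$.

\begin{proposition}
Every such $\Phi$ is computed exactly, on the whole square, by one sweep
of a three-layer first-order R-ANN with $3(m+n)-1$ units, two of which
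hold $(x,y)$.
\end{proposition}

\begin{proof}
Since $\Phi_x$ and $\Phi_y$ take values in $[0,1]$,
\begin{align*}
  \Phi_x(x,y)&=\sum_{j=1}^nR\bigl(\Phi_x(x,\eta_j)+\mathbf 1_{J_j}(y)-1\bigr),\\
  \Phi_y(x,y)&=\sum_{i=1}^mR\bigl(\Phi_y(\xi_i,y)+\mathbf 1_{I_i}(x)-1\bigr).
\end{align*}
By the Lemma, the argument of each ramp is a linear combination of $1$,
$x$, $y$ and the units $H(x-\xi_i)$, $R(x-\xi_i)$, $H(y-\eta_j)$,
$R(y-\eta_j)$ with $i,j\ge2$. These $2(m+n)-4$ units form one layer and
the $m+n$ ramps form the next. Two ramp units receive the two sums and
hold $(x,y)$, and one unit supplies the bias.
\end{proof}

The gating here is that of~\cite{cgdr15}, applied once per row and column
rather than twice per cell. The network there has $2mn+m+n+3$ units,
which is $2(m-1)(n-1)+2$ more.

\section{Discussion}

We have shown that, in suitable coordinates, a Turing Machine is the
iteration of $(u,v)\mapsto f_1(u)+f_2(v)$, and that this map is a neural
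layer as it stands. Earlier networks must carry the identity of the
current rule to the units that hold the tape. Here each half of the tape
already carries it.

For Minsky's universal machine with $7$ states and $4$
symbols~\cite{minsky}, the Theorem gives at most $168$ units, or $170$ in
layered form, against the $259$ of~\cite{cgdr15}. We do not claim the
smallest count, and allowing three stages per step can lower it. The
Proposition gives $95$ units for the $28\times4$ grid that~\cite{cgdr15}
uses for this machine, and Chung and Siegelmann~\cite{cs21} obtain $40$
for another universal machine. Like those networks, ours computes with
exact activations of unbounded precision.

The discontinuity of $H$ can be removed at no cost. By~\eqref{eq:code},
the fractional part of $gu$ is at most $1-1/n_s$ on codes, while $g\theta$
is an integer for every threshold $\theta$ in~\eqref{eq:units}. With
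$\sigma(t)=\min(1,\max(0,t))$ we therefore have, on codes,
\[
  H(u-\theta)=\sigma\bigl(1+n_sg\,(u-\theta)\bigr),
  \qquad
  R(u-i)=n_qn_s\,\sigma\Bigl(\frac{u-i}{n_qn_s}\Bigr),
\]
and likewise for $v$. So the same $N$ units, rescaled, give a real-time
simulation with the saturated-linear activation of Siegelmann and Sontag.
Since $\sigma(t)=R(t)-R(t-1)$, at most $2N$ units suffice with ramps
alone.

Apart from the biases, the weight matrix of the synchronous network has
rank at most two, because all feedback passes through $Wz$. A natural
next question is whether networks of this form can be trained on
algorithmic tasks, and a machine table then recovered from the learned
functions $f_1$ and $f_2$.

\end{document}
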